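# The Critical Number of Machines for Averaging in Distributed Regression with Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A sample of size $N$ with strong mixing coefficients $\alpha_i\le ai^{-t}$ is cut into $m\asymp N^s$ consecutive blocks, and local estimators are averaged once. For bounded outputs and known $t$ and regularity $\beta\in(1/2,1]$, we determine the best error exponent in the $K$-metric, in the worst case over bounded kernels, when the local algorithm is arbitrary. The exponent of the undivided sample is retained if and only if $s\le s^*$, where $s^*=\frac{2\beta-1/t}{2\beta+1}$ for $t\ge1$, $s^*=\frac{2\beta-1}{2\beta+1}$ for $\beta-\frac12\le t\le1$, and $s^*=\frac t{1+t}$ for $t\le\beta-\frac12$. In the middle range, the restriction on $m$ found by Zheng, Sun and Pang for kernel ridge regression is therefore necessary for every local algorithm. The lower bound persists when a fixed number of averages are combined with scalar coefficients chosen after seeing all the data.

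## 1. INTRODUCTION

Kernel regression estimates $f_\rho(x)=E(y\mid x)$ from samples $z_i=(x_i,y_i)$ with a common distribution $\rho$ on $X\times\mathbb R$, where $X$ is a compact metric space. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $H_K$. Write $K_x=K(x,\cdot)$, and let $L_Kf=\int f(x)K_x\,d\rho_X(x)$ be the integral operator.

Dependence is measured by
$$\alpha_i=\sup_{j\ge1}\ \sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_j,\ B\in\sigma(z_{j+i},z_{j+i+1},\dots)\big\},$$
where $\mathcal F_j=\sigma(z_1,\dots,z_j)$. For $j\le0$, $\mathcal F_j$ is trivial.

In distributed learning the sample $D=(z_1,\dots,z_N)$ is stored in consecutive blocks $D_1,\dots,D_m$ of length $n=N/m$. The usual estimator averages the kernel ridge estimators of the blocks. For independent samples see [8, 16], and see [5] for a bias corrected version. Building on [14], Zheng, Sun and Pang [17] treated polynomially mixing samples. Their rate does not deteriorate as long as $m\le N^{(2\beta-1)/(2\beta+1)}$. Sun and Lin [15] later obtained capacity dependent rates under conditions on the mixing coefficients and on $m$. Both papers give sufficient conditions for one algorithm, so they leave open whether another local algorithm could do better.

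We answer this question for the following class. An *averaging scheme of order $q$* is an estimator
$$\bar f=\sum_{l=1}^q c_l(D)\,F_l,\qquad F_l=\frac1m\sum_{j=1}^m\Phi_{j,l}(D_j).\tag{1}$$
The $\Phi_{j,l}$ are arbitrary measurable maps into $H_K$, and the $c_l$ are arbitrary measurable real functions of the whole sample. All of them may use a common random seed independent of $D$. A *plain average* has $q=1$ and $c_1=1$. The class contains every local bias correction, weighted averages with weights $w_j(D_j)/\sum_iw_i(D_i)$, and every data driven choice among $q$ regularization parameters.

The lower bound couples several sampling processes so that their regression functions are linearly independent, while the outputs of (1) are linearly dependent. One of the two dimension counts is in the spirit of the polynomial method [13]. The upper bound uses Newton corrections inside each machine. Corrections of this kind are used across machines in [9], and stagewise correction with fresh independent samples appears in [4]. The difficulty here is that $\alpha$-mixing does not allow one to couple separated stretches of the sample with independent copies.

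Section 2 states the results and Section 3 collects the lemmas. Section 4 proves the lower and upper bounds. Section 5 derives the learning rates and compares them with earlier ones.

## 2. ASSUMPTIONS AND MAIN RESULTS

Fix $\frac12<\beta\le1$ and $a,t>0$. All kernels satisfy $\sup_xK(x,x)\le1$. Let $\mathcal P_K$ be the class of identically distributed sequences with
$$|y|\le1,\qquad f_\rho=L_K^\beta u_\rho\ \text{ for some }\|u_\rho\|_{L^2_{\rho_X}}\le1,\qquad \alpha_i\le ai^{-t}\quad(i\ge1).\tag{2}$$
These are the assumptions of [17], normalized. Put
$$\gamma=\beta-\tfrac12,\qquad \tau=\min\Big\{1,\frac{2t}{1+t}\Big\},\qquad \nu=\frac{1+\max\{t,\gamma\}}t .$$
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta,t,a$ and on the parameters $q,\varepsilon$ below.

**Theorem 1.** Let $q\ge1$ and $\varepsilon>0$. For all $n,m\ge1$ there is a kernel $K$ on a finite set such that every averaging scheme of order $q$ satisfies
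$$\sup_{\mathcal P_K}E\|\bar f-f_\rho\|_K\gtrsim\Big(N^{-\tau/(2\beta+1)}+(nm^{\varepsilon})^{-1/\nu}\Big)^{\gamma}.$$
The supremum may be restricted to strictly stationary sequences for which $\rho_X$ has full support.

**Theorem 2.** Let $t\ne1$ and $\varepsilon>0$. For every $K$ and all $n,m\ge1$ there is a plain average, depending on $\beta,t,\varepsilon$, such that
$$\sup_{\mathcal P_K}E\|\bar f-f_\rho\|_K\lesssim\Big(N^{-\tau/(2\beta+1)}+n^{-1/(\nu+\varepsilon)}\Big)^{\gamma}.$$
The same bound holds for $(E\|\bar f-f_\rho\|_K^2)^{1/2}$, with the same estimator if $t>1$ and with a scheme of order $5$ if $t<1$.

**Corollary 1.** Let $t>0$, $0\le s<1$ and $m\asymp N^s$. Fix $q\ge5$, or any $q\ge1$ if $t>1$. As $N\to\infty$,
$$\sup_K\ \inf_{\bar f\text{ of order }q}\ \sup_{\mathcal P_K}E\|\bar f-f_\rho\|_K^2=N^{-r(s)+o(1)},\qquad r(s)=(2\beta-1)\min\Big\{\frac{\tau}{2\beta+1},\frac{1-s}{\nu}\Big\}.$$
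With $(E\|\bar f-f_\rho\|_K)^2$ as the risk, this holds for all $q\ge1$ and $t>0$. Moreover, $r(s)=r(0)$ if and only if $s\le s^*$, where
$$s^*=\begin{cases}\dfrac{2\beta-1/t}{2\beta+1},& t\ge1,\\[2mm] \dfrac{2\beta-1}{2\beta+1},&\beta-\frac12\le t\le1,\\[2mm] \dfrac t{1+t},&0<t\le\beta-\frac12.\end{cases}$$
If $t\neq1$ and $s<s^*$, the factor $N^{o(1)}$ stays between two positive constants.

For $m=1$ every estimator is a plain average. Hence $r(0)$ is the minimax exponent of the undivided sample.

## 3. PRELIMINARY LEMMAS

For $0<\lambda\le1$ let $A=(L_K+\lambda I)^{-1}$ on $H_K$, and let $f_\lambda=AL_Kf_\rho$. By (2) and the spectral theorem,
$$\|f_\lambda\|_K\le\|f_\rho\|_K\le1,\qquad \|f_\lambda-f_\rho\|_K\le\lambda^\gamma.\tag{3}$$
For an interval $\Gamma$ of indices, define
$$T_\Gamma=\frac1{|\Gamma|}\sum_{i\in\Gamma}K_{x_i}\otimes K_{x_i},\qquad b_\Gamma=\frac1{|\Gamma|}\sum_{i\in\Gamma}y_iK_{x_i},\qquad B_\Gamma=A^{1/2}(T_\Gamma+\lambda I)A^{1/2}.$$
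Then $B_\Gamma$ is positive and $EB_\Gamma=I$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm. For a random vector or operator, $\|\cdot\|_\infty$ is the essential supremum of its norm.

**Lemma 3.1** (Dehling and Philipp [3]). Let $\xi,\xi'$ be bounded random variables in a separable Hilbert space, measurable with respect to $\mathcal F_j$ and $\sigma(z_{j+i},z_{j+i+1},\dots)$ respectively. Then
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\alpha_i\|\xi\|_\infty\|\xi'\|_\infty .$$

Taking for $\xi$ the unit vector in the direction of $E(\xi'\mid\mathcal F_j)-E\xi'$ gives
$$E\|E(\xi'\mid\mathcal F_j)-E\xi'\|\le15\alpha_i\|\xi'\|_\infty.\tag{4}$$

The next estimates are standard; see [11] for the scalar case.

**Lemma 3.2.** Let $\zeta_i=\zeta(z_i)$ be centered and Hilbert space valued, with $\|\zeta_i\|\le3$. Let $\bar\zeta$ be their mean over an interval of length $\ell$. If $t>1$, then $E\|\bar\zeta\|^2\lesssim1/\ell$. If $t<1$, then $P(\|\bar\zeta\|>u)\lesssim\ell^{-t}u^{-1-t}$ for all $u>0$.

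*Proof.* The first claim follows by summing the bounds of Lemma 3.1. The second is trivial if $\ell u<1$. Otherwise put $k=\lceil\ell u\rceil$, $\zeta_i'=E(\zeta_i\mid\mathcal F_{i-k})$ and $d_i=\zeta_i-\zeta_i'$. By (4), $E\|\zeta'_i\|\lesssim k^{-t}$.

We have $E\langle d_i,d_j\rangle=0$ for $j-i\ge k$, and $|E\langle d_i,d_j\rangle|\lesssim\alpha_{j-i}+\alpha_k$ for $0<j-i<k$. Hence $E\|\bar d\|^2\lesssim k^{1-t}/\ell$. By Markov's inequality the probability is $\lesssim k^{1-t}/(\ell u^2)+k^{-t}/u\lesssim\ell^{-t}u^{-1-t}$. ∎

**Lemma 3.3.** Let $t\ne1$, $0<\varepsilon\le1$ and $\eta=\varepsilon\min\{t,1\}/4$. If $|\Gamma|=\ell\ge\lambda^{-1-1/t-\varepsilon}$, then $E\|B_\Gamma-I\|\lesssim\lambda^\eta$. If also $t>1$, then $E\|B_\Gamma-I\|^2\lesssim\lambda^{2\eta}$.

*Proof.* We always have $\|B_\Gamma-I\|\le\|T_\Gamma-L_K\|_2/\lambda$. For $t<1$, Lemma 3.2 therefore gives $P(\|B_\Gamma-I\|>u)\lesssim\lambda^{t\varepsilon}u^{-1-t}$. Integrating, $E\|B_\Gamma-I\|\lesssim\lambda^{t\varepsilon/(1+t)}\le\lambda^\eta$.

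Let $t>1$ and $k=\lceil\lambda^{-1/t}\rceil$. Put
$$Y_i=A^{1/2}K_{x_i}\otimes A^{1/2}K_{x_i},\qquad Y_i'=E(Y_i\mid\mathcal F_{i-k}),\qquad\Delta_i=Y_i'-EY_i .$$
Both $Y_i$ and $Y_i'$ are positive with trace at most $1/\lambda$, and $EY_i\le I$. The operator $B_\Gamma-I$ is the mean of the $\Delta_i$ plus the mean of the $Y_i-Y_i'$.

For $i\le j$, Lemma 3.1 in the Hilbert–Schmidt space gives
$$E\langle\Delta_i,\Delta_j\rangle=E\langle\Delta_i,Y_j-EY_j\rangle\lesssim\lambda^{-2}(k+j-i)^{-t}.$$
Thus $E\|\bar\Delta\|_2^2\lesssim k^{1-t}/(\ell\lambda^2)\le\lambda^\varepsilon$. Also $E\|\Delta_i\|\lesssim k^{-t}/\lambda\le1$ by (4).

For the other mean we use the following inequality. If $2\le p<\infty$ and the $d_i$ are self-adjoint martingale differences in the Schatten $p$-class, then
$$E\Big\|\sum d_i\Big\|_p^2\le C_p\,E\Big\|\sum d_i^2\Big\|_{p/2}.\tag{5}$$
It combines the UMD property of that class [7] with the noncommutative Khintchine inequality [10]. We apply it as in Rudelson [12].

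Split $\Gamma$ into residue classes modulo $k$. Each has at most $h=\lceil\ell/k\rceil$ elements, and $h\ge\lambda^{-1-\varepsilon}/2$. Along one class, $d_i=Y_i-Y_i'$ is a martingale difference sequence. Let $S=\sum d_i$ and $V=\sum(Y_i+Y_i')=S+2\sum Y_i'$, summed over that class. Then
$$\sum d_i^2\le 2V/\lambda,\qquad \operatorname{tr}V\le2h/\lambda,\qquad E\|V\|\lesssim E\|S\|+h .$$
With $p=4/\varepsilon$,
$$\|V\|_{p/2}\le\|V\|^{1-2/p}(\operatorname{tr}V)^{2/p}\le\lambda^{-\varepsilon/2}(\|V\|+2h).$$
So (5) gives $E\|S\|^2\lesssim\lambda^{-1-\varepsilon/2}(E\|S\|+h)$, and hence
$$E\|S\|^2\lesssim\lambda^{-2-\varepsilon}+h\lambda^{-1-\varepsilon/2}\lesssim h^2\lambda^{\varepsilon/2}.$$
Since $kh\le2\ell$, Minkowski's inequality over the $k$ classes finishes the proof. ∎

**Lemma 3.4.** Let $\Gamma_0,\dots,\Gamma_r$ be intervals in increasing order, at distance at least $\ell$ from one another. Let $U_i:H_{i-1}\to H_i$ be bounded random operators between separable Hilbert spaces, with $H_{-1}=\mathbb R$. If $U_i$ depends only on the samples in $\Gamma_i$, then
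$$\|E(U_r\cdots U_0)-EU_r\cdots EU_0\|\le15r\alpha_\ell\prod_i\|U_i\|_\infty .$$

*Proof.* For a unit vector $h\in H_r$, apply Lemma 3.1 to the vectors $U_{r-1}\cdots U_0$ and $U_r^*h$. Then use induction on $r$. ∎

The last two lemmas serve the lower bound. Let each time $i\in\mathbb Z$ independently be a *trigger* with probability $\theta$. Independently of this, attach i.i.d. marks to all times.

**Lemma 3.5.** Suppose that $z_i$ is a fixed function of the mark at $i$ and of the relative positions and marks of the triggers in $(i-k,i]$. If $\theta\le ak^{-1-t}$, then $(z_i)$ is strictly stationary and $\alpha_i\le ai^{-t}$.

*Proof.* Stationarity is clear, and $\alpha_i=0$ for $i\ge k$. Let $B$ be an event determined by $(z_l)_{l>j}$. Let $B'$ be the same event computed after erasing all triggers up to time $j$. Then $B'$ is independent of $\mathcal F_j$, and $P(B\triangle B')\le k\theta$. Hence $\alpha_i\le k\theta\le ak^{-t}$ for all $i$. ∎

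**Lemma 3.6.** Let $Q$ sampling processes, with regression functions $f_1,\dots,f_Q$, be defined on one probability space. Suppose that $\|\sum w_if_i\|_K\ge\delta\max|w_i|$ for all real $w_i$. If the corresponding outputs $\bar f_1,\dots,\bar f_Q$ of an estimator are linearly dependent with probability at least $1/2$, then $\max_iE\|\bar f_i-f_i\|_K\ge\delta/(2Q)$.

*Proof.* If $\sum w_i\bar f_i=0$ and $\max|w_i|=1$, then $\delta\le\sum_i\|\bar f_i-f_i\|_K$. Take expectations. ∎

## 4. ERROR BOUNDS FOR AVERAGING SCHEMES

### 4.1 Proof of Theorem 1

Decreasing $a$ shrinks $\mathcal P_K$, so assume $a\le1/4$. We use the kernel $K(x,x')=\mathbf 1\{x=x'\}$ on finite sets. Then $\|f\|_K^2=\sum_xf(x)^2$ and $L_Kf(x)=\rho_X(x)f(x)$. When $\rho_X$ has full support, the regularity condition in (2) reads
$$\sum_xf_\rho(x)^2\rho_X(x)^{-2\gamma}\le1.\tag{6}$$
Coupled processes share their triggers, their marks and the seed of the estimator. We prove four lower bounds.

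**First bound: $(nm^\varepsilon)^{-t\gamma/(1+t)}$.** Let $d=\lceil(1+t)/(\varepsilon t)\rceil$, and fix an integer $R$ with $q(R+1)^d<2^R$. Let $X$ consist of all subsets of $[R]=\{1,\dots,R\}$ and one extra point $*$. Put
$$k=\lceil(nm^\varepsilon)^{1/(1+t)}\rceil,\quad\theta=ak^{-1-t},\quad\mu=\frac{1-(1-\theta)^k}{(R+1)2^R}\asymp k^{-t},\quad c=2^{-R/2}\mu^\gamma .$$
A mark is a uniformly distributed pair $(r,x)$ with $r\in\{0,\dots,R\}$ and $x\subset[R]$.

For each $B\subset[R]$ define a process as follows. If $(i-k,i]$ contains no trigger, let $z_i=(*,0)$. Otherwise let $(r,x)$ be the mark of the latest trigger in that interval, and set
$$z_i=\begin{cases}(x,c),&r=0,\\ (x,0),&r\in x\cap B,\\ (*,0),&\text{otherwise.}\end{cases}$$
Then $\rho_X(x)=\mu(1+|x\cap B|)$, and the regression function is
$$f_B(x)=\frac c{1+|x\cap B|},\qquad f_B(*)=0 .$$
By (6) and Lemma 3.5, the process belongs to $\mathcal P_K$.

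Expanding $\int_0^1(1-u)^{|x\cap B|}du$ gives
$$\frac1{1+|x\cap B|}=\sum_{C\subset[R]}\mathbf 1\{C\subset x\}\,\frac{(-1)^{|C|}}{1+|C|}\,\mathbf 1\{C\subset B\}.$$
When the sets are ordered by size, the inclusion matrix is triangular with unit diagonal. So the matrix on the left is invertible, and it depends only on $R$. The $2^R$ functions $f_B$ thus satisfy the first hypothesis of Lemma 3.6 with $\delta\asymp c$.

A block is affected by the triggers of at most $n+k$ times, and
$$(n+k)\theta\le a(m^{-\varepsilon}+k^{-t})\le\tfrac12m^{-\varepsilon t/(1+t)}.$$
The probability that some block is affected by $d$ or more triggers is at most $m((n+k)\theta)^d\le1/2$.

Fix an outcome outside this event. Each $D_j$ is then a function of at most $d$ of the bits $\mathbf 1\{r\in B\}$. Hence each $F_l$ in (1) is a multilinear polynomial of degree at most $d$ in these bits, with coefficients in $H_K$. All $2^R$ outputs lie in the span of these coefficients, whatever the $c_l(D)$ are. This span has dimension at most $q(R+1)^d<2^R$. By Lemma 3.6 the risk is $\gtrsim c\asymp(nm^\varepsilon)^{-t\gamma/(1+t)}$.

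**Second bound: $n^{-t\gamma/(1+\gamma)}$.** Now let $R=2q+1$ and $X=[R]^2\cup\{*\}$, and write $x=(x^1,x^2)$ for points of $[R]^2$. Given $k\ge1$, a trigger at time $j$ opens the *episode* $[j,j+3k)$, whose *core* is $[j+k,j+2k)$. Take $\theta=\theta_0(3k)^{-1-t}$ with $\theta_0\le a$.

A given time lies in no episode with probability $h\ge1/2$. It lies in some core with probability $\pi=1-(1-\theta)^k\asymp k^{-t}$. Put $\mu=\pi^{1/(1+\gamma)}\ge\pi$, and fix $\theta_0$ so small that $4R^2\mu\le1$ for every $k$.

For $\iota=(\iota_1,\iota_2)\in[R]^2$, let $\mu_{\iota_1}(x)=\mu$ if $x^1=\iota_1$ and $\mu_{\iota_1}(x)=2\mu$ otherwise. Using the mark at time $i$ as the source of randomness, define $z_i$ as follows.

- If $i$ lies in some core, $x_i$ is uniform on $[R]^2$ and $y_i=\mathbf 1\{x_i^2=\iota_2\}$.
- If $i$ lies in some episode but in no core, $z_i=(*,0)$.
- If $i$ lies in no episode, $y_i=0$. The input $x_i$ equals $x\in[R]^2$ with probability $(\mu_{\iota_1}(x)-\pi R^{-2})/h$, and equals $*$ otherwise.

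Then $\rho_X(x)=\mu_{\iota_1}(x)$ on $[R]^2$. Since $\pi/\mu=\mu^\gamma$, the regression function is
$$f_\iota(x)=\frac{\mu^\gamma}{2R^2}\big(1+\mathbf 1\{x^1=\iota_1\}\big)\mathbf 1\{x^2=\iota_2\},\qquad f_\iota(*)=0.$$
Condition (6) holds, and Lemma 3.5 applies with $3k$ in place of $k$. The matrix $(f_\iota(x))$ is $\mu^\gamma/(2R^2)$ times the invertible matrix $(I+\mathbf 1\mathbf 1^{\mathsf T})\otimes I$. So Lemma 3.6 is available with $\delta\asymp\mu^\gamma\asymp k^{-t\gamma/(1+\gamma)}$.

Take $k=n$. A block that meets a core lies inside the corresponding episode, so its data do not depend on $\iota_1$. The data of a block that meets no core do not depend on $\iota_2$. For every outcome we can therefore write $F_l=F_l'(\iota_1)+F_l''(\iota_2)$. The $R^2$ outputs span a space of dimension at most $2qR<R^2$, and Lemma 3.6 gives the bound.

**Third bound: $N^{-\frac{2t}{1+t}\cdot\frac{\gamma}{2\beta+1}}$.** Use the same processes with $k=\lceil N^{1/(1+t)}\rceil$. With probability at least $1-(N+3k)\theta\ge1/2$, no episode meets $[1,N]$. The samples for $\iota=(1,1)$ and $\iota=(1,2)$ then coincide, and so do the outputs of any estimator. By Lemma 3.6 the risk is $\gtrsim k^{-t\gamma/(1+\gamma)}$. This is the claimed order because $2(1+\gamma)=2\beta+1$.

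**Fourth bound: $N^{-\gamma/(2\beta+1)}$.** This is the classical bound for independent samples (cf. [1]), and we recall Assouad's argument. Let $d=\lceil N^{1/(2\beta+1)}\rceil$ and $c=d^{-\beta}/2$. Let $x$ be uniform on $[d]$, and let $y=\pm1$ have conditional mean $c\,\omega_x$, where $\omega\in\{\pm1\}^d$. Then (6) holds.

If two sign vectors differ in one coordinate, the sample laws have Kullback–Leibler divergence at most $3Nc^2/d\le3/4$. By Pinsker's inequality their total variation distance is below $2/3$. Averaging over $\omega$ gives $E|\bar f(x)-c\,\omega_x|\ge c/3$ for each $x$. Since $\|f\|_K\ge d^{-1/2}\sum_x|f(x)|$, the risk is at least $c\sqrt d/3=d^{-\gamma}/6$.

Choosing the kernel that belongs to the largest of the four bounds proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

Decreasing $\varepsilon$ strengthens the claim, so assume
$$\varepsilon\le1-1/t\ \ \text{ if }t>1,\qquad\varepsilon\le\min\{\gamma/t,1\}-\gamma\ \ \text{ if }t<1.\tag{7}$$

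**The algorithm.** With $\eta$ as in Lemma 3.3, put
$$J=\Big\lceil\frac{t(\nu+\varepsilon)}\eta\Big\rceil,\qquad\lambda=\max\big\{N^{-\tau/(2\beta+1)},\,C_1n^{-1/(\nu+\varepsilon)}\big\},$$
$$\ell=\lceil\lambda^{-\nu-\varepsilon}\rceil,\qquad\sigma=\max\{1,(\ell\lambda^2)^{-1/2}\}.$$
We must show that the error is $\lesssim\lambda^\gamma$. If $\lambda>1/2$ the zero estimator does this, so let $\lambda\le1/2$.

A *window* consists of $4J+2$ consecutive intervals of length $2J\ell$. The odd-numbered intervals are discarded, and the others are called $\Gamma_0,\dots,\Gamma_{2J}$. Each machine cuts its block into as many complete windows as possible. We fix $C_1$ so large that every block holds at least ten. The total number of windows is then $M\asymp N/\ell$.

In one window, write $T_i,b_i,B_i$ for $T_{\Gamma_i},b_{\Gamma_i},B_{\Gamma_i}$. Start from the ridge estimator $f_0=(T_0+\lambda I)^{-1}b_0$, and for $1\le j\le J$ compute
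$$f_j=f_{j-1}+(T_{2j}+\lambda I)^{-1}\big(b_{2j-1}-(T_{2j-1}+\lambda I)f_{j-1}\big).\tag{8}$$
With $C_0=(10J)^{J+1}$, the window returns
$$\varphi=f_J\,\mathbf 1\{\|f_J\|_K\le1+C_0\sigma/\lambda\}.$$
Each machine averages its windows, so the plain average $\bar f$ is the mean of all $M$ window outputs.

Put $e=\varphi-f_\lambda$, so that $\|e\|_\infty\lesssim\sigma/\lambda$. By (3) it is enough to bound the mean of $e$ over the windows. Steps 1 and 2 concern a single window, and their constants are the same for all windows.

**Step 1: the recursion.** Let $\xi_i=\lambda^{-1/2}A^{1/2}(b_i-(T_i+\lambda I)f_\lambda)$. Then $E\xi_i=0$. Also $\lambda\|\xi_i\|_K$ is at most the norm of the mean over $\Gamma_i$ of $(y-f_\lambda(x))K_x-\lambda f_\lambda$, to which Lemma 3.2 applies.

Let $Q_i=B_i^{-1}\mathbf 1\{\|B_i^{-1}\|\le4J\}$. Cut $\Gamma_i$ into $2J$ pieces of length $\ell$, so that $B_i$ is the average of their positive operators $B_\Gamma$. If one piece has $\|B_\Gamma-I\|\le1/2$, then $B_i\ge I/(4J)$. Apply Lemma 3.3 and the definition of $\alpha_\ell$ to the $J$ odd-numbered pieces. By the choice of $J$,
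$$P(Q_i\ne B_i^{-1})\lesssim\lambda^{\eta J}+\ell^{-t}\lesssim\ell^{-t}.\tag{9}$$
When $Q_i=B_i^{-1}$ we have $I-Q_i=Q_i(B_i-I)$. Since $\ell^{-t}\le\lambda$, Lemma 3.3 and (9) give
$$\|I-EQ_i\|\lesssim\lambda^\eta.\tag{10}$$

Define
$$g_0=Q_0\xi_0,\qquad g_j=(I-Q_{2j}B_{2j-1})g_{j-1}+Q_{2j}\xi_{2j-1},\qquad g=g_J.\tag{11}$$
If $Q_i=B_i^{-1}$ for all $i$, then (8) gives $f_j-f_\lambda=\lambda^{1/2}A^{1/2}g_j$ by induction. Note that $\|\lambda^{1/2}A^{1/2}\|\le1$.

Let $W_i$ be the least number in $\{1,2,4,\dots\}$ that is at least $\max\{\|B_i-I\|,\|\xi_i\|_K/\sigma\}$. Put $W=\prod_{i=0}^{2J}W_i$. Then $W_i\le6/\lambda$, and induction in (11) gives $\|g\|_K\le C_0\sigma W$. Lemmas 3.2 and 3.3 yield
$$EW_i^2\lesssim1\quad\text{if }t>1,\qquad P(W_i=2^u)\lesssim v\,2^{-u(1+t)}\ \ (u\ge1)\quad\text{if }t<1,\tag{12}$$
where $v=\ell^{-t}\lambda^{-1-t}\le\lambda^{t\varepsilon}$. In both cases $EW_i\lesssim1$.

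**Step 2: the bias.** Let $E^*$ and $P^*$ refer to the model in which the samples on $\Gamma_0,\dots,\Gamma_{2J}$ keep their laws but the intervals are independent. Since $EB_i=I$ and $E\xi_i=0$, (11) gives $E^*g_j=(I-EQ_{2j})E^*g_{j-1}$. By (10),
$$\|E^*g\|_K\lesssim\sigma\lambda^{\eta J}\le\sigma\lambda.\tag{13}$$

We next compare $E$ with $E^*$ on the event $W\le1/\lambda$. On this event $(W_0,\dots,W_{2J})$ takes at most $(1+\log_2(1/\lambda))^{2J+1}$ values. This number times $\ell^{-t}$ is $\lesssim\delta$, where
$$\delta=\lambda^{\nu t}=\lambda^{1+\max\{t,\gamma\}}.$$

Expanding (11) writes $g$ as a sum of boundedly many products. Each product has at most one factor from each interval, and the factors occur in time order. Insert identity factors for the missing intervals. For a fixed tuple $(w_i)$, multiply the $i$-th factor by $\mathbf 1\{W_i=w_i\}$. The product of the essential suprema of the factors is then $\lesssim\sigma\prod w_i\le\sigma/\lambda$. Applying Lemma 3.4 and summing over the tuples gives
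$$\big\|(E-E^*)\,g\mathbf 1\{W\le1/\lambda\}\big\|_K\lesssim\sigma\delta/\lambda.\tag{14}$$
The same argument with scalar factors shows that, for every real function $F$,
$$\big|(E-E^*)\,F(W)\mathbf 1\{W\le1/\lambda\}\big|\lesssim\delta\sup_{1\le w\le1/\lambda}|F(w)|.\tag{15}$$

Let $G$ be the event that $W\le1/\lambda$ and $Q_i=B_i^{-1}$ for all $i$. On $G$ the cutoff in $\varphi$ is inactive, so $e=\lambda^{1/2}A^{1/2}g$ and $\|e\|_K\le C_0\sigma W$. Put $\Theta=E^*W\mathbf 1\{W>1/\lambda\}$. By (9) and (15) with $F=1$,
$$P(G^c)\lesssim\delta+\lambda\Theta.\tag{16}$$
Both $e$ and $g\mathbf 1\{W\le1/\lambda\}$ have norm $\lesssim\sigma/\lambda$ everywhere. Combining (13), (14) and (16), we obtain
$$\|Ee\|_K\lesssim\sigma(\lambda+\delta/\lambda+\Theta).\tag{17}$$

Let $e_1,\dots,e_M$ be the window errors in time order. The samples used by windows $p<p'$ are at distance at least $(p'-p)\ell$.

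**Step 3: the case $t>1$.** Here $\delta\le\lambda^2$. By (12), $E^*W^2\lesssim1$, so $\Theta\lesssim\lambda$ and $P(G^c)\lesssim\lambda^2$. Since $\ell\ge1/\lambda$, (17) gives
$$\|Ee\|_K\lesssim\sigma\lambda\le\lambda^{1/2}\le\lambda^\gamma.$$
By (15),
$$E\|e\|_K^2\lesssim\sigma^2\big(E^*W^2+\delta\lambda^{-2}+P(G^c)\lambda^{-2}\big)\lesssim\sigma^2 .$$
By Lemma 3.1, the covariance of $e_p$ and $e_{p'}$ is $\lesssim(\sigma/\lambda)^2\ell^{-t}|p-p'|^{-t}\le\sigma^2|p-p'|^{-t}$. By (7), $\ell\le2\lambda^{-2}$, so $\sigma^2\ell\le2\lambda^{-2}$. Hence
$$E\Big\|\frac1M\sum_pe_p\Big\|_K^2\lesssim\lambda^{2\gamma}+\frac{\sigma^2\ell}N\lesssim\lambda^{2\gamma}+\frac1{N\lambda^2}\lesssim\lambda^{2\gamma}.$$
This proves Theorem 2 for $t>1$.

**Step 4: the case $t<1$.** Here $\nu>2$, so $\sigma=1$. Group the tuples with product $2^u$ by the number $j$ of indices with $W_i>1$. By (12), for $u\ge1$,
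$$P^*(W=2^u)\lesssim2^{-u(1+t)}\sum_{j=1}^{2J+1}v^ju^{j-1}\lesssim v\,2^{-u(1+t)}.$$
The last step holds because only $u\lesssim\log(1/\lambda)$ can occur and $v\le\lambda^{t\varepsilon}$. For $h\ge1$ it follows that
$$E^*W\mathbf 1\{W>h\}\lesssim vh^{-t},\qquad E^*W^2\mathbf 1\{W\le h\}\lesssim1+vh^{1-t}.\tag{18}$$
In particular $\Theta\lesssim\ell^{-t}/\lambda\le\delta/\lambda\le\lambda^\gamma$. So (16) and (17) give $P(G^c)\lesssim\delta$ and $\|Ee\|_K\lesssim\lambda^\gamma$.

Choose $h=2\lambda^{-1-(1+\gamma)/t}/\ell$. Then $vh^{-t}\le\lambda^\gamma$. Since $1+(1+\gamma)/t-\nu=\min\{\gamma/t,1\}$, condition (7) gives $h\ge\lambda^{-\gamma}$. Split $e=e'+e''$ with $e'=e\,\mathbf 1_{G\cap\{W\le h\}}$. By (15) and (18),
$$E\|e'\|_K^2\lesssim1+vh^{1-t}+\delta h/\lambda\lesssim h\lambda^\gamma,\qquad E\|e''\|_K\lesssim vh^{-t}+\delta/\lambda\lesssim\lambda^\gamma .$$

Let $E_p$ denote conditional expectation given all samples before window $p$. Write
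$$e_p=E_pe_p+(e_p''-E_pe_p'')+(e_p'-E_pe_p').$$
Every window begins with a discarded interval. So (4) bounds the expected norm of the first term by a constant times $\|Ee_p\|_K+\ell^{-t}/\lambda\lesssim\lambda^\gamma$. The second term also has expected norm $\lesssim\lambda^\gamma$. The third terms are martingale differences, hence orthogonal.

By the choice of $\lambda$ we have $1/N\le\lambda^{(1+\gamma)(1+1/t)}$, so $\ell h/N\le2\lambda^\gamma$. For any fixed set $\mathcal S$ of $\asymp N/\ell$ windows we conclude that
$$E\Big\|\frac1{|\mathcal S|}\sum_{p\in\mathcal S}e_p\Big\|_K\lesssim\lambda^\gamma+\Big(\frac{\ell h\lambda^\gamma}N\Big)^{1/2}\lesssim\lambda^\gamma.\tag{19}$$
Taking all windows proves the first assertion of Theorem 2.

**Step 5: the mean square for $t<1$.** We use the metric median (see [6]). Form ten consecutive groups of $\lfloor M/10\rfloor$ windows. Let $F_1,\dots,F_5$ be the means of the window outputs over the odd-numbered groups. Each has the form required in (1), and these groups are at distance $\gtrsim N$ from one another.

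For each $l$, consider the smallest closed ball centered at $F_l$ that contains three of the five points. Select the $F_l$ with the smallest radius, and let $\bar f$ be its projection onto the unit ball of $H_K$. This is a scheme of order $5$.

Let $\Xi$ be the third smallest of the numbers $\|F_l-f_\rho\|_K$. The selected radius is at most $2\Xi$, and the selected ball contains one of the three best points. Since $\|f_\rho\|_K\le1$, we get $\|\bar f-f_\rho\|_K\le\min\{2,3\Xi\}$.

If $\Xi>u$, three groups have error above $u$. By (3), (19), Markov's inequality and mixing, $P(\Xi>u)\lesssim(\lambda^\gamma/u)^3+N^{-t}$. Integration gives
$$E\|\bar f-f_\rho\|_K^2\lesssim\lambda^{2\gamma}+N^{-t}.$$
Finally $N^{-t}\le\lambda^{(1+\gamma)(1+t)}\le\lambda^{2\gamma}$. This completes the proof of Theorem 2. ∎

## 5. LEARNING RATES AND DISCUSSIONS

**Proof of Corollary 1.** We have $n\asymp N^{1-s}$. Theorem 1, Jensen's inequality and $\varepsilon\downarrow0$ give the lower bound $N^{-r(s)-o(1)}$ for both risks. For $t\ne1$, Theorem 2 gives the matching upper bounds. For $t=1$, apply Theorem 2 with an exponent $t'<1$ and let $t'\uparrow1$. This is allowed because the class grows when $t$ decreases, and $\tau$ and $\nu$ are continuous in $t$.

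The equality $r(s)=r(0)$ means $s\le1-\nu\tau/(2\beta+1)$. In the three ranges of $t$, the product $\nu\tau$ equals $1+1/t$, $2$ and $(2\beta+1)/(1+t)$ respectively. This gives $s^*$. If $t\ne1$ and $s<s^*$, the first term dominates in Theorem 2 for a small fixed $\varepsilon$, and it matches the first term of Theorem 1 up to a constant. ∎

**Comparison with [17].** The parameter choices in [17] lead to the mean square exponent
$$r_0(s)=(2\beta-1)\min\{t,1\}\min\Big\{\frac1{2\beta+1},\frac{1-s}2\Big\}.$$
Corollary 1 shows how far this can be improved by averaging schemes.

- For $t=1$, $r=r_0$ at every $s$, so no scheme of fixed order improves the exponent.
- For $t>1$, $r=r_0$ up to $s=\frac{2\beta-1}{2\beta+1}$, and $r>r_0$ beyond it. The admissible number of machines grows by the factor $N^{(1-1/t)/(2\beta+1)}$, and by no larger power of $N$.
- For $t<1$, $r>r_0$ at every $s$. For $s\le s^*$, the effective sample size is $N^{2t/(1+t)}$ instead of $N^t$.

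The size $N^{2t/(1+t)}$ is familiar from partial sums and empirical processes under slow mixing [2, 11]. The term that is specific to averaging is $n^{-1/\nu}$.

**The two obstructions.** In the first construction of Section 4.1, the inputs visit a small region in long runs. Each machine sees only a bounded number of runs, too few to normalize by the mass of the region. In the second construction, some machines see the signal and others see the mass by which it must be divided, but no machine sees both. The second obstruction dominates exactly when $t<\beta-\frac12$, which produces the third range of $s^*$.

**Scope.** The results are worst case over kernels, and they concern consecutive blocks and a single round of communication. They do not cover operator valued weights or capacity assumptions such as those in [15]. Theorem 2 uses the corrected estimator (8) with known $\beta$ and $t$, and makes no claim about averaged ridge regression itself. For $s\ge s^*$, and for $t=1$, the bounds match only up to a factor $N^{o(1)}$.

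## 6. CONCLUSION

Under the assumptions of [17] with $\frac12<\beta\le1$, we have found the optimal worst case error exponent of averaging over consecutive blocks, for every polynomial mixing rate and arbitrary local algorithms. For $\beta-\frac12\le t\le1$, the limit $N^{(2\beta-1)/(2\beta+1)}$ on the number of machines is imposed by averaging itself. Faster mixing allows polynomially more machines, and slower mixing polynomially fewer.
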